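# Coded Computing for Average-Case Hardness: A Worst-Case Reduction for Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Passing $n$ examples through a layer of $n$ neurons takes about $n^2$ operations. This cost is known to be conditionally optimal when an adversary chooses the weights and the data. Those lower bounds say nothing about a randomly initialized network on random data, and the usual worst-case to average-case reductions need a polynomial structure that ReLU networks lack. We close this gap using the viewpoint of learning-theoretic coded computing: an average-case algorithm is an unreliable worker, which is queried along smooth curves through the data.

Suppose an algorithm evaluates a Gaussian two-layer ReLU network on Gaussian inputs to error $n^{-2}$ in time $O(n^{2-\varepsilon})$, and succeeds with probability only $n^{-\varepsilon/1000}$. In dimension up to a small multiple of $\log n$, we show that every two-layer network with short integer weights and inputs, and with any efficiently computable activation, can then be evaluated exactly in truly subquadratic time. In every dimension from $7^{\log^* n}$ to $n^{o(1)}$, such an algorithm would refute the Orthogonal Vectors Hypothesis. The same conclusions hold for the full-batch gradient at initialization and for counting Gaussian points in Gaussian halfspaces.

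## 1 Introduction

Training a neural network repeats two computations: (1) the *forward pass* on a batch of examples, and (2) the *gradient* of the loss on that batch. Both are normally carried out by visiting every pair of an example and a neuron. Backurs, Indyk, and Schmidt [2] asked whether a batch can be processed substantially faster than its examples one at a time. They gave a conditional negative answer in the worst case, and noted that it leaves room for faster algorithms on well-behaved instances.

Much of learning theory studies one such instance, with Gaussian weights and Gaussian data. There are reasons to suspect that it is easier. The problem behind the known lower bound, Orthogonal Vectors, becomes subquadratic on vectors with independent random bits [4]. Random initialization has also been used to accelerate training for shifted ReLU networks [3]. To our knowledge, no superlinear lower bound for the random instance has been derived from a worst-case assumption.

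The classical route to such a bound is random self-reduction [5, 6, 7]. One passes a curve through the worst-case input, solves the random-looking instances on the curve, and interpolates. Two obstacles block this route here. First, the output of a ReLU network along a curve has a kink whenever a neuron switches, so a few values do not determine it accurately. Second, the algorithm is only promised to work on a small fraction of exactly Gaussian inputs.

> **Objective:** Decide whether a randomly initialized ReLU network can be evaluated, or differentiated, on a random batch in truly subquadratic time, assuming only the hardness of a worst-case problem.

Our starting point is the LeTCC scheme of Moradi, Tahmasebi, and Maddah-Ali [1]. It places data on a curve, lets workers apply a function at other points of the curve, and decodes the results as a function of one variable. Its key idea is that decoding needs only smoothness of this function, and no algebraic structure.

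This tells us what to build. It suffices to make the ReLU algorithm compute sums of *some* suitable smooth kernel. We do so by using the kinks of the neurons as the knots of a spline. The kinks even help: differencing a ReLU network in its biases produces integers, so rounding removes the numerical error of the algorithm.

**Contributions:**

- We convert an algorithm for random ReLU networks into an algorithm for smooth kernel sums at any inverse-polynomial accuracy, even when almost all of its calls fail (Sections 3 and 4, Theorem 2).
- We give an unconditional reduction from worst-case networks to Gaussian ReLU networks in dimension up to a small multiple of $\log n$ (Theorem 3).
- Under the Orthogonal Vectors Hypothesis, we prove $n^{2-o(1)}$ lower bounds for the forward pass and the gradient on random instances, for all $7^{\log^* n}\le d\le n^{o(1)}$ (Theorems 4 and 5).

## 2 Preliminaries and Problem Definition

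### 2.1 Notations

We write $[n]=\{1,\dots,n\}$. Logarithms are natural, and $\log^*$ is the iterated binary logarithm. *Negligible* means $n^{-\omega(1)}$, and *efficient* means computable in time $n^{o(1)}$. We fix $\varepsilon\in(0,1]$ and set
$$\gamma=\varepsilon/1000,\qquad \kappa=50\gamma=\varepsilon/20,\qquad N=\lfloor n^{1+\kappa}\rfloor .$$
Random instances have size $n$, and worst-case instances have size $N$. The dimension $d=d(n)\le n^{o(1)}$ is an efficient function. All claims are for sufficiently large $n$.

### 2.2 Problem Setting

For $i,j\in[n]$, draw independently $\mathbf x_i,\mathbf w_j\sim\mathcal N(0,\mathbf I_d)$ and $b_j\sim\mathcal N(0,1)$. The output weights $a_j$ are independent uniform signs or independent standard Gaussians. Define
$$t_{ij}=\frac{\langle \mathbf x_i,\mathbf w_j\rangle}{\sqrt d}+b_j,\qquad f(\mathbf x_i)=\frac1{\sqrt n}\sum_{j=1}^n a_j\,\mathrm{ReLU}(t_{ij}).$$

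**Definition 1.** An *$\varepsilon$-fast evaluator* is an algorithm that runs in time $O(n^{2-\varepsilon})$ and returns all of $f(\mathbf x_1),\dots,f(\mathbf x_n)$ within additive error $n^{-2}$, with probability at least $n^{-\gamma}$ over the instance and its own coins. Otherwise its output is arbitrary.

In *Orthogonal Vectors* (OV), we are given two lists of $N$ vectors in $\{0,1\}^L$. We must decide whether a vector of the first list is orthogonal to a vector of the second.

**Orthogonal Vectors Hypothesis (OVH; see [11]).** For every $\varepsilon'>0$ there is a $c$ such that no bounded-error randomized algorithm solves OV with $L\le c\log N$ in time $O(N^{2-\varepsilon'})$.

We use OVH directly and do not assume the Strong Exponential Time Hypothesis.

## 3 Proposed Framework: CoRe

The Coded Reduction (CoRe) framework computes the sums
$$S_i=\sum_{j\le N'}\phi(\langle \mathbf x_i^\circ,\mathbf w_j^\circ\rangle),\qquad i\in[N],\quad N'\le N,$$
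for a smooth kernel $\phi:\mathbb R\to\mathbb C$. The centers $\mathbf x_i^\circ,\mathbf w_j^\circ$ may be far from Gaussian. We call the indices $i$ *rows* and the indices $j$ *columns*. Following [1], there are three layers.

1. **Encoding Layer:** Each center receives its own random direction, $\mathbf g_i$ or $\mathbf g'_j$. At the nodes $\beta_l=(J+l)/(2J)$, $l\in[J]$, we form the coded points $\mathbf x_i^\circ+\beta_l\mathbf g_i$ and $\mathbf w_j^\circ+\beta_{l}\mathbf g'_j$.
2. **Computing Layer:** For each pair of nodes $(l,l')$, the coded points are hidden in exactly Gaussian instances. Calls to the evaluator then yield estimates $Y_i^{l,l'}$ of their kernel sums. Calls that fail a spot check are treated as stragglers.
3. **Decoding Layer:** We output $\hat S_i=\sum_{l,l'}\lambda_l\lambda_{l'}Y_i^{l,l'}$, where $\lambda_l=\prod_{k\ne l}\beta_k/(\beta_k-\beta_l)$ are the interpolation weights at zero.

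The decoder of [1] is a second-order smoothing spline. We need much higher accuracy, so we interpolate with order $J=\Theta(\log n)$.

### 3.1 Objective

Let $G_{ij}(\beta,\beta')=\phi(\langle \mathbf x_i^\circ+\beta \mathbf g_i,\mathbf w_j^\circ+\beta'\mathbf g'_j\rangle)$. The triangle inequality gives
$$|\hat S_i-S_i|\le
\underbrace{\sum_j\Big|G_{ij}(0,0)-\sum_{l,l'}\lambda_l\lambda_{l'}G_{ij}(\beta_l,\beta_{l'})\Big|}_{\mathcal L_{\rm dec}}
+\underbrace{\Big(\sum_l|\lambda_l|\Big)^2\max_{l,l'}\Big|Y_i^{l,l'}-\sum_jG_{ij}(\beta_l,\beta_{l'})\Big|}_{\mathcal L_{\rm comp}}.\tag{1}$$

- $\mathcal L_{\rm dec}$ is **the generalization error of the decoder**. It is small when the directions are short compared with the scale on which $\phi$ varies.
- $\mathcal L_{\rm comp}$ is **the amplified error of the computing layer**. It is small when the directions are long enough to hide the coded points among Gaussians.

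The task is to meet both requirements with a kernel that expresses a hard problem.

## 4 Main Results

**Decoder Design:** The first term of (1) is controlled by a single derivative of $\phi$.

**Theorem 1 (Decoding error).** The weights satisfy $\sum_l|\lambda_l|\le 11^J/4$. Suppose $\phi\in C^J(\mathbb R)$, and that for all $\beta\in[0,1]$,
$$|\langle \mathbf g_i,\mathbf w_j^\circ+\beta\mathbf g_j'\rangle|\le\Delta,\qquad |\langle \mathbf x_i^\circ+\beta\mathbf g_i,\mathbf g_j'\rangle|\le\Delta .$$
Then the $j$-th term of $\mathcal L_{\rm dec}$ is at most $\|\phi^{(J)}\|_\infty\,(11e\Delta/J)^J$.

The proof is in Appendix B.1.

**Encoder Design:** The next definition says how well the coded points must be spread.

**Definition 2.** A law $P$ is *$M$-flat* relative to $Q$ if an efficient procedure draws a sample from $Q$ and flags it with probability $1/M$, so that a flagged sample has law $P$. Vectors $\mathbf x_1,\dots,\mathbf x_N,\mathbf w_1,\dots,\mathbf w_{N'}$, with $N'\le N$, are *admissible* if they are independent, the $\mathbf w_j$ are identically distributed, and all their laws are $n^{3\gamma}$-flat relative to $\mathcal N(0,\mathbf I_d)$.

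**Theorem 2 (Smooth kernels from a ReLU evaluator).** Suppose an $\varepsilon$-fast evaluator exists. Fix $C\ge1$ and let $r=\lceil(2C+3)/\gamma\rceil$. Let $\phi\in C^r(\mathbb R)$ have efficient derivatives with $\|\phi^{(k)}\|_\infty\le n^{C+3\gamma k}$ for $0\le k\le r$. Let $(\mathbf x_i),(\mathbf w_j)$ be admissible, and let $1\le W\le\sqrt{\gamma d\log n}$. Assume that $\phi$ vanishes outside $[-W,W]$, or that always $|\langle\mathbf x_i,\mathbf w_j\rangle|\le W$.

Then the sums $\sum_j\phi(\langle\mathbf x_i,\mathbf w_j\rangle)$, $i\in[N]$, can be estimated in total expected time $O(N^2n^{-30\gamma})$. For each $i$, the error exceeds $n^{-C}$ with probability at most $n^{-70\gamma}$.

See Appendix B.2. The constant $C$ is arbitrary, although the accuracy of the evaluator is fixed.

**Worst-Case to Average-Case Reduction:** An oscillating kernel lets the evaluator simulate arithmetic modulo a prime. This gives the following result, which uses no hardness assumption.

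**Theorem 3.** Suppose an $\varepsilon$-fast evaluator exists, and let $\sigma:\mathbb Z\to\mathbb Z$ be efficient. For every $n$ with $d\le\gamma\log n$, consider arbitrary $\mathbf u_i,\mathbf v_j\in\mathbb Z^d$ and $a_j,b_j\in\mathbb Z$, for $i,j\in[N]$, with all entries at most $n^\gamma$ in absolute value. A randomized algorithm computes all the sums
$$\sum_{j=1}^N a_j\,\sigma(\langle\mathbf u_i,\mathbf v_j\rangle+b_j),\qquad i\in[N],$$
exactly, with probability at least $1-1/n$, in expected time $O(N^{2-\varepsilon/50})$.

The proof is in Appendix B.3.

**Lower Bounds:** In higher dimension, most coordinates must remain Gaussian, and they add an unknown offset to every inner product. We design kernels that detect orthogonality in spite of this offset.

**Theorem 4 (Forward pass).** Let $7^{\log^*n}\le d\le n^{o(1)}$. If an $\varepsilon$-fast evaluator exists, then for every $c$, OV with $L\le c\log N$ can be solved in randomized time $O(N^{2-\varepsilon/50})$. Hence, under OVH, no $\varepsilon$-fast evaluator exists for any $\varepsilon>0$.

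See Appendix B.4. Direct evaluation takes time $n^{2+o(1)}$, so the exponent is tight. Some growth of $d$ is necessary, because for constant $d$, weighted halfspace range searching [14] evaluates the network in time $n^{2-\Omega(1/d)}$.

For the gradient, let the $a_j$ be signs. Let each label $y_i\in\{\pm1\}$ be produced independently from $\mathbf x_i$ by any efficient rule, possibly randomized. With the mean-field output $F=f/\sqrt n$, the hinge risk is $\mathcal R=\frac1n\sum_i\max\{0,1-y_iF(\mathbf x_i)\}$.

**Theorem 5 (Gradient and range counting).** Theorems 2–4 remain true if the evaluator is replaced by an algorithm with the same running time and success probability for either of the following tasks:

1. computing all $\partial\mathcal R/\partial b_j$ within additive error $1/(3n^2)$;
2. computing all the counts $|\{i:t_{ij}>0\}|$ exactly.

See Appendix B.5. An inverse-polynomial tolerance is necessary in the first task. Subsampling $n^{1-\varepsilon}$ examples already achieves error $n^{-3/2+\varepsilon/2+o(1)}$.

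## 5 Related Work

The closest result is [2, Theorem 10]. It proves quadratic hardness of ReLU gradients by a reduction from OV, for $d=\omega(\log n)$ and with weights and data chosen by the reduction. Our bounds hold for independent Gaussian weights and data, and against algorithms that rarely succeed. Worst-case bounds are also known for attention [17, 18]. The integer encodings of OV that we use are due to Williams [12] and Chen [13]. Hardness of *learning* networks with random weights [19] is a different question, since there the weights are hidden.

Random self-reduction of polynomials goes back to Beaver and Feigenbaum [5] and Lipton [6], and the last step of Theorem 3 is their argument. It underlies average-case fine-grained hardness for polynomial evaluation and counting problems [7, 8]. Real-valued versions have been used for the Gaussian permanent [9] and for removing backdoors when the labels are close to a polynomial [10]. In each case a low-degree polynomial is available from the start. Our handling of failed calls adapts the direct-product sampling argument of [15, 16].

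In distributed computing, Lagrange coded computing [20] is the counterpart of these polynomial reductions. LeTCC [1] replaced the degree condition by a smoothness condition. We carry that step over to average-case complexity.

## 6 Conclusions and Future Work

Under OVH, random initialization and random data do not permit truly subquadratic batch computation in a two-layer ReLU network, at the accuracies stated above. In low dimension, the random instance is unconditionally at least as hard as every instance with short integer entries.

Our proofs use the random biases and do not cover bias-free networks. It also remains open whether the forward pass is hard at constant error, and whether Theorem 3 extends beyond logarithmic dimension.

## A Preliminaries

### A.1 Flat laws and finite precision

If $dP/dQ$ is efficient and at most $M$, then $P$ is $M$-flat: flag a sample $\omega$ with probability $(dP/dQ)(\omega)/M$. An $M$-flat law satisfies $P\le MQ$ and is $M'$-flat for every $M'\ge M$. Flatness constants multiply under products. Efficiently samplable mixtures of $M$-flat laws are $M$-flat. Since $P\le MQ$, all coordinates of admissible vectors are at most $\log n$ in absolute value, except with negligible probability.

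We describe the reductions over the reals, but they can be run with $\operatorname{polylog}n$ bits. The evaluator reads its input rounded to polylogarithmically many bits. Rejection tests, roundings of inputs and weights, and signs of preactivations compare a continuous random quantity with a threshold. When the working precision is a large enough power of $\log n$, any such comparison changes with negligible probability. The remaining comparisons are spot checks and tests on decoded values, all of which have slack.

### A.2 Integer encodings of Orthogonal Vectors

**Lemma 1 (Chen [13]).** For sufficiently large integers $k,\ell$, there are a map $\psi:\{0,1\}^{k\ell}\to\mathbb Z^\ell$ and a set $V\subset\mathbb Z$ such that $\langle\mathbf x,\mathbf y\rangle=0$ if and only if $\langle\psi(\mathbf x),\psi(\mathbf y)\rangle\in V$. The entries of $\psi$ lie in $[0,\ell^{\,6^{\log^*k}k})$. The map is computable in time $\operatorname{poly}(k\ell)$, and $V$ in time $\ell^{O(6^{\log^*k}k)}\operatorname{poly}(k\ell)$.

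We also need a variant of the Chinese remainder encoding of [12] with bounded entries.

**Lemma 2.** For all constants $c,\theta>0$ there is an integer $B$ with the following property. An OV instance with $L\le c\log n$ can be mapped, efficiently per vector, to at most $n^\theta$ instances $(\mathbf u_i),(\mathbf v_j)$ of integer vectors in dimension $\lfloor\theta\log n\rfloor$. Their entries lie in $[-B,B]$, and all $\langle\mathbf u_i,\mathbf v_j\rangle$ are nonnegative. The original pair $(i,j)$ is orthogonal if and only if $\langle\mathbf u_i,\mathbf v_j\rangle=0$ in some instance.

*Proof.* Let $s$ be a large constant. The first $s^2$ primes $q_1,\dots,q_{s^2}$ above $s$ are at most $s^3$, so their product satisfies $Q\le s^{3s^2}$. Split the coordinates into $G=\lceil L/s^3\rceil$ groups, padding with zeros, and view each group as an $s\times s^2$ array. Encode each array row by the integer in $[0,Q)$ that is congruent to its $k$-th bit modulo $q_k$ for all $k$. A group becomes a vector $\psi\in\mathbb Z^s$.

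Modulo $q_k$, the product $\langle\psi,\psi'\rangle$ equals the number of common ones in array column $k$. This number is at most $s<q_k$. So two groups are orthogonal exactly when $\langle\psi,\psi'\rangle=Qz$ for some integer $0\le z<sQ$.

Create one instance for every choice of $z$ in every group. There are $(sQ)^G=O(e^{4L\log s/s})\le n^\theta$ choices. In each instance, concatenate over the groups the vectors $(\psi,Qz)^{\otimes2}$ on one side and $(\psi',-1)^{\otimes2}$ on the other. The resulting inner product is the sum over groups of $(\langle\psi,\psi'\rangle-Qz)^2$. The entries are at most $(sQ^2)^2$ in absolute value. The dimension is $G(s+1)^2\le4L/s+O(1)$, which we pad to $\lfloor\theta\log n\rfloor$. ∎

## B Proof of Theorems

We first prove two lemmas about the computing layer. The first handles failed calls for an arbitrary kernel. The second extracts exact threshold sums.

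**Lemma 3.** Let $\mu,\nu$ be efficiently samplable laws, and let $\Phi$ be an efficient kernel. Suppose $\mathcal A$ runs in time $O(n^{2-\varepsilon})$. Suppose that, on $n$ independent rows $\xi_i\sim\mu$ and $n$ independent columns $\omega_j\sim\nu$, it returns all sums $\sum_j\Phi(\xi_i,\omega_j)$ within error $\delta$ with probability at least $n^{-\gamma}/2$.

Take $N_0\in[N,n^2]$ rows from $\mu$ and $N'\le N$ columns from a law $\nu'$ that is $n^\kappa$-flat relative to $\nu$, all independent. Let $E$ be a set with an efficient membership test. Then the sums
$$\sum_{j:\,\omega_j\in E}\Phi(\xi_i,\omega_j),\qquad i\in[N_0],$$
can be estimated in expected time $N_0Nn^{\gamma-\kappa+o(1)}$. Each estimate has error $O(n^{4\kappa}\delta)$, except with probability $n^{-2\kappa}$.

*Proof.* Call a column *active* if it lies in $E$. If at most $Nn^{-\kappa}$ columns are active, compute the sums directly. When $\nu'(E)<n^{-\kappa}/2$, this happens except with negligible probability. So assume $\nu'(E)\ge n^{-\kappa}/2$, and write $\nu_1=\nu'(\cdot\mid E)$.

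Set $m=\lfloor n^{1-3\kappa}/8\rfloor$ and $R=\lceil n^\kappa\rceil$. Permute the rows at random. Cut the rows and the active columns into groups of size $m$, and handle the leftovers directly. A *block* is a row group together with a column group. Conditional on which columns are active, each block has law $\mu^m\otimes\nu_1^m$.

*Trials.* A trial consists of $n$ fresh rows from $\mu$, $n$ columns from the flagging procedure for $\nu'$, and a uniform index $k\in[R]$. Its rows and columns have exactly the law on which $\mathcal A$ is promised to work.

A column is *usable* if it is flagged and lies in $E$. This has probability at least $n^{-2\kappa}/2$. Since $Rm\le n^{1-2\kappa}/4$, at least $Rm$ columns are usable except with negligible probability. Otherwise we call the trial void.

The first $Rm$ rows and the first $Rm$ usable columns form blocks $Z_1,\dots,Z_R$. In a void trial, let these be independent dummy blocks. Each $Z_k$ has law $\mu^m\otimes\nu_1^m$ and is independent of the rest of the trial.

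To run a trial on a block $Z$, overwrite $Z_k$ by $Z$ and call $\mathcal A$. From the outputs at the rows of $Z$, subtract the directly computed contribution of the other $n-m$ columns. The result is a *candidate* for the $m$ row sums of $Z$.

*Most blocks get a good candidate.* Let $X$ indicate that a trial is not void and that $\mathcal A$ succeeds on it unmodified. Then $\rho=\mathbb EX\ge n^{-\gamma}/3$. Put
$$p_k(z)=\mathbb E[X\mid Z_k=z],\qquad p=\frac1R\sum_kp_k.$$
A trial gives a $\delta$-accurate candidate for the block $z$ with probability at least $p(z)$.

The variables $p_k(Z_k)-\rho$ are the projections of $X-\rho$ onto mutually orthogonal subspaces. Hence $\sum_k\operatorname{Var}p_k\le\operatorname{Var}X\le\rho$, and by convexity $\operatorname{Var}p\le\rho/R$. Chebyshev's inequality gives
$$\Pr[p(Z)<\rho/2]\le\frac4{\rho R}.$$
Draw $T=\lceil6n^\gamma\log n\rceil$ independent trials, and use the same trials for every block. A given block has no $\delta$-accurate candidate with probability at most $4/(\rho R)+1/n$.

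*Spot checks.* Test each candidate at $\lceil\sqrt n\rceil$ independent random rows by direct computation. Accept it if it is within $2\delta$ at all of them. For each block, use the first accepted candidate, or compute the block directly if there is none.

A candidate that errs by more than $2\delta$ on more than a fraction $\log^2n/\sqrt n$ of its rows is accepted with negligible probability. There are $O(n^{4\kappa})$ column groups. So the expected fraction of rows that err by more than $2\delta$ in some block is at most $n^{4\kappa-1/2+o(1)}\le n^{-2\kappa}$. By the random permutation, the same bound holds for each row. All other rows have total error $O(n^{4\kappa}\delta)$.

*Running time.* Up to factors $n^{o(1)}$, the expected costs divided by $N_0N$ are as follows.

| Step | Relative cost |
|---|---|
| Calls to $\mathcal A$ | $Tn^{2-\varepsilon}/m^2$ |
| Subtracted contributions, once per row and trial | $Tn/N$ |
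| Spot checks | $T\sqrt n/m$ |
| Directly computed blocks and leftovers | $4/(\rho R)+1/n+2m/N$ |

Since $\varepsilon=20\kappa$ and $\kappa\le1/20$, each is at most $n^{\gamma-\kappa+o(1)}$. ∎

**Lemma 4.** Suppose an $\varepsilon$-fast evaluator exists, and let $(\mathbf x_i),(\mathbf w_j)$ be admissible. Independently, let each $b_j$ be uniform on a fixed interval of length at least $n^{-5\gamma}$ inside $[-\sqrt{2\gamma\log n},\sqrt{2\gamma\log n}]$. Let $v$ be an efficient integer-valued function with $|v|\le n^{O(1)}$. Then the sums
$$\sum_jv(\mathbf w_j)\mathbf 1[t_{ij}>0],\qquad i\in[N],$$
can be computed in expected time $O(N^2n^{-38\gamma})$. Each is exact except with probability $n^{-80\gamma}$.

*Proof.* Expand the positive and negative parts of $v$ in binary. It then suffices to compute $O(\log n)$ sums of the form $\sum_{j:\mathbf w_j\in E_0}\mathbf 1[t_{ij}>0]$.

*Rows.* Each $\mathbf x_i$ has an $n^{10\gamma}$-flat law. Draw $D=\lceil n^{10\gamma}\log n\rceil$ samples from its flagging procedure, and replace the first flagged sample by $\mathbf x_i$. A flagged sample exists except with probability $1/n$, and the replacement preserves the joint law. We obtain $N_0=DN$ independent Gaussian rows, independent of the columns.

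*Columns.* Give each column an output weight $a_j$ drawn from its law conditioned on $[1,2]$. This event has probability at least $1/8$. Put $\eta=n^{-1-3\kappa}$. The densities of $b_j$ and $b_j+\eta$ relative to $\mathcal N(0,1)$ are at most $3n^{6\gamma}\le n^{7\gamma}$. So both $(\mathbf w_j,b_j,a_j)$ and $(\mathbf w_j,b_j+\eta,a_j)$ are $n^\kappa$-flat. Lemma 3 applies to each, with kernel $a_j\mathrm{ReLU}(t_{ij})$ and $\delta=n^{-3/2}$.

Expand $1/a_j\in[1/2,1]$ to $\lceil4\log_2n\rceil$ binary places. For each digit, apply Lemma 3 to the set of columns with $\mathbf w_j\in E_0$ for which that digit is one. Sum the results with the corresponding powers of two. This estimates
$$\sum_{j:\mathbf w_j\in E_0}\mathrm{ReLU}(t_{ij})\quad\text{and}\quad\sum_{j:\mathbf w_j\in E_0}\mathrm{ReLU}(t_{ij}+\eta)$$
within $O(n^{4\kappa-3/2})$. The truncation error is smaller than this, because all $|t_{ij}|\le n^{o(1)}$ except with negligible probability.

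*Rounding.* For $t\notin[-\eta,0]$,
$$\mathrm{ReLU}(t+\eta)-\mathrm{ReLU}(t)=\eta\,\mathbf 1[t>0].$$
For a fixed $i$, some $t_{ij}$ lies in $[-\eta,0]$ with probability at most $N\eta n^{5\gamma}\le n^{-95\gamma}$. Otherwise, the difference of the two estimates divided by $\eta$ is within $O(n^{7\kappa-1/2})=o(1)$ of the desired integer. Rounding recovers it.

We used Lemma 3 $O(\log^2n)$ times, so the expected time is $N^2n^{11\gamma-\kappa+o(1)}=N^2n^{-39\gamma+o(1)}$. A union bound over these calls, and over the $D$ positions that $\mathbf x_i$ may occupy, gives failure probability at most $n^{-90\gamma+o(1)}$ for row $i$. ∎

Below, different calls to Lemma 4 or Theorem 2 have dependent inputs. This is harmless, since each call satisfies the hypotheses on its own and we combine calls only by union bounds.

### B.1 Proof of Theorem 1

The nodes lie in $(1/2,1]$ and have spacing $1/(2J)$. Therefore
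$$\sum_l|\lambda_l|\le\sum_{l=1}^J\frac{(2J)^{J-1}}{(l-1)!\,(J-l)!}=\frac{4^{J-1}J^J}{J!}\le\frac{11^J}4 .$$
For a complex-valued $H\in C^J[0,1]$, the Hermite–Genocchi remainder formula gives
$$\Big|H(0)-\sum_l\lambda_lH(\beta_l)\Big|\le\frac{\|H^{(J)}\|_\infty}{J!}.$$
Write $G=G_{ij}$. The argument of $\phi$ is affine in each variable of $G$, with slope at most $\Delta$ in absolute value. So both pure $J$-th derivatives of $G$ are bounded by $\|\phi^{(J)}\|_\infty\Delta^J$. The quantity to be bounded is
$$\Big[G(0,0)-\sum_l\lambda_lG(\beta_l,0)\Big]+\sum_l\lambda_l\Big[G(\beta_l,0)-\sum_{l'}\lambda_{l'}G(\beta_l,\beta_{l'})\Big].$$
Its modulus is at most $(1+11^J/4)\|\phi^{(J)}\|_\infty\Delta^J/J!$. Finally, use $J!\ge(J/e)^J$. ∎

### B.2 Proof of Theorem 2

Let $h=n^{-4\gamma}$ and $k_0=\lceil2W/h\rceil+1$. Put $s_k=-W+kh$ for $0\le k\le k_0$. For $k<k_0$, let $\pi_k$ be the Taylor polynomial of $\phi$ at $s_k$ of degree $r-1$, and set $\pi_{-1}=\pi_{k_0}=0$. For an offset $U\in(0,h)$, define the piecewise polynomial
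$$\phi_U(z)=\sum_{k=0}^{k_0}(\pi_k-\pi_{k-1})(z)\,\mathbf 1[z>s_k-U].\tag{2}$$

On $(s_k-U,s_{k+1}-U]$ it equals $\pi_k$, and there $|z-s_k|\le h$. These intervals cover $[-W,W]$, and $\phi_U$ vanishes outside their union. Under either hypothesis of the theorem, every relevant inner product $z$ therefore satisfies
$$|\phi_U(z)-\phi(z)|\le h^rn^{C+3\gamma r}=n^{C-\gamma r}\le n^{-C-3}.$$
Summed over the columns, this error is at most $n^{-C-1}$.

Give column $j$ an independent uniform offset $U_j$. For a fixed $k$, the indicator in (2) at $z=\langle\mathbf x_i,\mathbf w_j\rangle$ equals $\mathbf 1[t_{ij}>0]$ with
$$b_j=(U_j-s_k)/\sqrt d .$$
This bias is uniform on an interval of length $h/\sqrt d\ge n^{-5\gamma}$. It also satisfies $|b_j|\le(W+2h)/\sqrt d\le\sqrt{2\gamma\log n}$, as Lemma 4 requires.

Expand the polynomial factor in monomials:
$$(\pi_k-\pi_{k-1})(\langle\mathbf x,\mathbf w\rangle)=\sum_{|\mathbf m|<r}c_{k,\mathbf m}\,\mathbf x^{\mathbf m}\mathbf w^{\mathbf m}.$$
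There are at most $(d+1)^r=n^{o(1)}$ terms, and $|c_{k,\mathbf m}|\le n^{O(1)}$. Clip the coordinates of $\mathbf w$ to $[-\log n,\log n]$, and round $\mathbf w^{\mathbf m}$ to a multiple of $n^{-C'}$. For a large constant $C'$, this changes each total by at most $n^{-C-1}$, except with negligible probability.

For each $(k,\mathbf m)$, Lemma 4 computes the threshold sums with these rounded weights. Multiply by $c_{k,\mathbf m}\mathbf x_i^{\mathbf m}$ and add. There are $n^{4\gamma+o(1)}$ calls. The expected time is $N^2n^{-34\gamma+o(1)}$, and each row fails with probability at most $n^{-76\gamma+o(1)}$. ∎

### B.3 Proof of Theorem 3

All inner products lie in $[-Z,Z]$, where $Z=\lceil dn^{2\gamma}\rceil$. Group the neurons by bias, and split the weights $a_j$ by sign and binary digit. It then suffices to compute, for $n^{\gamma+o(1)}$ subsets of the columns, the histograms
$$h_i(z)=|\{j:\langle\mathbf u_i,\mathbf v_j\rangle=z\}|,\qquad |z|\le Z.$$
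Fix one subset and a prime $p\in(4Z,8Z]$, so that $p=n^{2\gamma+o(1)}$. We compute $h_i(z)$ modulo $p$ in three steps.

*Step 1: Fourier sums of random residues.* Let $\mathbf r_i,\mathbf s_j$ be independent and uniform in $\{0,\dots,p-1\}^d$. Run CoRe with
$$\mathbf x_i^\circ=\mathbf r_i/p,\qquad\mathbf w_j^\circ=\mathbf s_j/p,\qquad\phi(z)=e^{2\pi\mathrm ipz},\qquad J=\lceil4\log n\rceil,$$
and with independent directions uniform in $[0,1/p]^d$. The target is
$$S_i=\sum_je^{2\pi\mathrm i\langle\mathbf r_i,\mathbf s_j\rangle/p}.$$

Each coded point lies in $[0,1]^d$ and has Lebesgue density at most $2^d$. Its density relative to the Gaussian is at most $(2\sqrt{2\pi e})^d\le e^{3d}\le n^{3\gamma}$. So the coded points at each pair of nodes are admissible. Their inner products lie in $[0,d]$, and $d\le\sqrt{\gamma d\log n}$. Also $2\pi p\le n^{3\gamma}$. Thus Theorem 2 applies with $W=d$ and $C=20$, and gives
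$$\mathcal L_{\rm comp}\le11^{2J}n^{-20}=o(1).$$
Theorem 1 with $\Delta=d/p$ gives
$$\mathcal L_{\rm dec}\le N(22\pi ed/J)^J\le Nn^{-4}=o(1).$$
By (1), we obtain $S_i$ within $1/4$ unless row $i$ fails in one of the $J^2$ calls.

*Step 2: Histograms of random residues.* For each nonzero $k\in\mathbb F_p$, the vectors $k\mathbf r_i\bmod p$ are again independent and uniform. So Step 1 gives every nonzero Fourier coefficient of
$$H_i(y)=|\{j:\langle\mathbf r_i,\mathbf s_j\rangle\equiv y\pmod p\}|$$
within $1/4$. The zeroth coefficient is the number of columns. Fourier inversion gives each $H_i(y)$ within $1/4$, and rounding makes it exact.

*Step 3: Worst-case vectors.* Let $P_z\in\mathbb F_p[X]$ be the polynomial of degree at most $2Z\le p-2$ that equals one at $z$ and zero at the other integers in $[-Z,Z]$. A polynomial of degree at most $p-2$ sums to zero over $\mathbb F_p$. Applying this fact in each of two variables gives, in $\mathbb F_p$,
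$$P_z(\langle\mathbf u_i,\mathbf v_j\rangle)=\sum_{\alpha,\alpha'\ne0}P_z(\langle\mathbf u_i+\alpha\mathbf r_i,\ \mathbf v_j+\alpha'\mathbf s_j\rangle).$$
For fixed nonzero $\alpha,\alpha'$, the vectors on the right are independent and uniform. Step 2 computes their histograms $H_i^{\alpha,\alpha'}$. Summing over $j$ yields
$$h_i(z)\equiv\sum_{\alpha,\alpha'\ne0}\ \sum_{y\in\mathbb F_p}P_z(y)\,H_i^{\alpha,\alpha'}(y)\pmod p.$$

Repeat this for $\lceil1/\gamma\rceil$ distinct primes in $(4Z,8Z]$. Their product exceeds $N$, so the Chinese remainder theorem determines $h_i(z)$.

In total, Theorem 2 is called $n^{\gamma+o(1)}p^3=n^{7\gamma+o(1)}$ times. The remaining work is $Np^{4}n^{\gamma+o(1)}$. Each row is correct with probability $1-o(1)$. Repeating $O(\log n)$ times and taking the majority in each row makes all rows correct with probability at least $1-1/n$. The expected time is $N^2n^{-23\gamma+o(1)}=O(N^{2-20\gamma})$, and $20\gamma=\varepsilon/50$. ∎

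### B.4 Proof of Theorem 4

By repeating vectors, we may assume that each list has size $N=\lfloor n^{1+\kappa}\rfloor$ for some $n$. Then $L=O(\log n)$.

**Case 1: $d\le\gamma\log n$.** Apply Lemma 1 with $\ell=7^{\log^*n}\le d$ and $k=\lceil L/\ell\rceil$. Then $6^{\log^*k}k\log\ell=o(\log n)$. So the entries are $n^{o(1)}$, and $V$ is efficiently constructible. Pad the vectors with zeros to dimension $d$ and compute the histograms of Appendix B.3. An orthogonal pair exists exactly when $h_i(z)>0$ for some $i$ and some $z\in V$.

**Case 2: $d>\gamma\log n$.** Apply Lemma 2 with $\theta=\gamma/1500$, and treat each resulting instance in turn. Put
$$d_0=\lfloor\theta\log n\rfloor,\qquad K=d_0B^2,\qquad\tau=\frac1{KB^2},\qquad W=1500\,d_0,\qquad\zeta=(2eB^2)^{-K}.$$
All inner products lie in $\{0,\dots,K\}$. We have $W\le\gamma\log n\le\sqrt{\gamma d\log n}$, and $\zeta\ge n^{-O(1)}$ because $K=O(\log n)$. Choose $J=\Theta(\log n)$ with $J\ge W$ and $N2^Ke^{-J}\le\zeta/16$.

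*The kernels.* Let $\chi$ be the indicator of $[-W/2,W/2]$ convolved with $J+1$ centered uniform densities of width $W/(2J+2)$. This is an efficient $C^J$ spline. It equals one on $[-W/4,W/4]$ and vanishes outside $[-3W/4,3W/4]$. Placing each derivative on a different uniform factor gives $\|\chi^{(q)}\|_\infty\le(8J/W)^q$ for $q\le J$. Hence $\phi(s)=\chi(s)e^{\mathrm is}$ satisfies
$$\|\phi^{(q)}\|_\infty\le(9J/W)^q,\qquad q\le J.$$

Let $\mathsf T_a$ denote the shift $(\mathsf T_a\phi)(s)=\phi(s+a)$. Shifts commute, so expanding in powers of $\mathsf T_{\tau z}$ gives
$$\Psi(s,z):=\Big[\prod_{y=1}^K(\mathsf T_{\tau z}-\mathsf T_{\tau y})\,\phi\Big](s)=\sum_{k=0}^K\phi_k(s+k\tau z).\tag{3}$$
The kernel $\phi_k$ does not depend on $z$. It is a signed sum of $\binom Kk$ shifts of $\phi$, each by a multiple of $\tau$ in $[0,\tau K^2]=[0,d_0]$. So $\phi_k$ vanishes outside $[-W,W]$, and
$$\sum_k\|\phi_k^{(q)}\|_\infty\le2^K(9J/W)^q,\qquad q\le J.$$
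Collecting equal shifts while multiplying out the product shows that $\phi_k$ and its derivatives are efficient.

The function $\Psi$ has two properties.

- If $z\in\{1,\dots,K\}$, one factor in (3) is zero. So $\Psi(s,z)=0$ for every $s$.
- If $z=0$ and $s\in[-1,0]$, the product only evaluates $\phi$ in $[-1,d_0]$, where $\chi=1$. Since $\tau y\le1$,
$$|\Psi(s,0)|=\prod_{y=1}^K|1-e^{\mathrm i\tau y}|\ge(\tau/2)^KK!\ge\zeta .$$

*The encoding.* Draw $N$ columns from the list $(\mathbf v_j)$ uniformly with replacement, and keep each with probability $1/2$. Rename the kept columns $\mathbf v_1,\dots,\mathbf v_{N'}$. Given $N'$, they are independent and identically distributed.

Draw independent standard Gaussians $\bar{\mathbf x}_i,\bar{\mathbf w}_j\in\mathbb R^{d-d_0}$, and put $s_{ij}=\langle\bar{\mathbf x}_i,\bar{\mathbf w}_j\rangle$. For each $k\in\{0,\dots,K\}$, run CoRe with kernel $\phi_k$ and centers
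$$\mathbf x_i^\circ=\Big(\frac{k\,\mathbf u_i}{KB},\ \bar{\mathbf x}_i\Big),\qquad\mathbf w_j^\circ=\Big(\frac{\mathbf v_j}B,\ \bar{\mathbf w}_j\Big).$$
The directions are independent and uniform in $[0,1]^{d_0}\times\{\mathbf 0\}$. Since $\langle\mathbf x_i^\circ,\mathbf w_j^\circ\rangle=s_{ij}+k\tau\langle\mathbf u_i,\mathbf v_j\rangle$, the sum of the $K+1$ outputs estimates
$$A_i=\sum_j\Psi(s_{ij},\langle\mathbf u_i,\mathbf v_j\rangle).$$

*The error.* Given its center, the first $d_0$ coordinates of a coded point are uniform on a cube of side at least $1/2$ inside $[-1,2]^{d_0}$. Their density relative to the Gaussian is at most $(2\sqrt{2\pi}e^2)^{d_0}\le n^{3\gamma}$. The other coordinates are Gaussian. The column law is a mixture of such laws, so the coded points at each pair of nodes are admissible.

Choose a constant $C$ with $2^K\le n^C$ and $(K+1)11^{2J}n^{-C}\le\zeta/16$. Since $9J/W=O(1)$ and $J\to\infty$, Theorem 2 applies to every $\phi_k$. It bounds the total of $\mathcal L_{\rm comp}$ over $k$ by $\zeta/16$. Theorem 1 with $\Delta=2d_0$ bounds the total of $\mathcal L_{\rm dec}$ by
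$$N2^K(198\,e\,d_0/W)^J\le N2^Ke^{-J}\le\zeta/16 .$$
Thus each $A_i$ is obtained within $\zeta/8$, except with probability $n^{-70\gamma+o(1)}$.

*The decision.* Whenever the estimate of $A_i$ has modulus at least $\zeta/4$, compare the original vector $i$ directly with the entire second list. Stop if an orthogonal pair is found. A row with no orthogonal partner has $A_i=0$, so the expected number of fruitless comparisons is at most $Nn^{-70\gamma+o(1)}$. Each costs $Nn^{o(1)}$.

Suppose row $i$ has a partner with inner product zero in the current instance. That partner is drawn with probability at least $1-1/e$. Let $j$ index its first copy, and regard the Gaussian coordinates as drawn before the decisions to keep columns.

With constant probability, $1\le\|\bar{\mathbf x}_i\|_2\le2\sqrt d$. Given $\bar{\mathbf x}_i$, the offset $s_{ij}$ is $\mathcal N(0,\|\bar{\mathbf x}_i\|_2^2)$. So $s_{ij}\in[-1,0]$ with probability $\Omega(d^{-1/2})$, and then the term of this copy has modulus at least $\zeta$. For at least one of the two outcomes of keeping or dropping it, $|A_i|\ge\zeta/2$.

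One run therefore finds a pair with probability at least $\Omega(d^{-1/2})-n^{-70\gamma+o(1)}=\Omega(d^{-1/2})$. Repeat $\lceil\sqrt d\log n\rceil$ times for each of the at most $n^\theta$ instances. The total expected time is $N^2n^{\theta-30\gamma+o(1)}=O(N^{2-\varepsilon/50})$.

In both cases, stopping at a large constant multiple of the expected time gives a bounded-error algorithm. The exponent does not depend on $c$, which contradicts OVH. ∎

### B.5 Proof of Theorem 5

Except with negligible probability, all $|t_{ij}|\le\log^3n$. Hoeffding's inequality over the signs $a_j$ then gives $\max_i|F(\mathbf x_i)|<1$, again except with negligible probability. On this event, almost surely,
$$\frac{\partial\mathcal R}{\partial b_j}=-\frac{a_j}{n^2}\sum_iy_i\mathbf 1[t_{ij}>0].$$
Multiply the output of the gradient algorithm by $-a_jn^2$ and round. This gives all the integers $\sum_iy_i\mathbf 1[t_{ij}>0]$ exactly, with probability at least $n^{-\gamma}/2$. An algorithm for the second task supplies the same integers for the rule $y_i=1$.

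Now take neurons as rows and labeled examples as columns. Lemma 3 applies with kernel $y\,\mathbf 1[t>0]$ and $\delta=0$. This yields Lemma 4 with the biases attached to the rows, as follows.

A row vector together with its bias is $n^{3\gamma}\cdot n^{7\gamma}=n^{10\gamma}$-flat, so it can be planted among $D$ samples as before. Labeling a column vector by the given rule does not change its flatness. Applying Lemma 3 separately to the columns with $y=1$ and with $y=-1$ removes the labels from the sums. These sums are already exact threshold counts, so no differencing is needed.

In the proof of Theorem 2, attach the offset $U$ to each row instead of each column. The approximation (2) holds for every offset, and its polynomials do not depend on the offset. That proof is therefore unchanged. The proofs of Theorems 3 and 4 use the evaluator only through Theorem 2. ∎
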